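# Distributed Kalman Filter with Instantly Exact Fused Covariance: On Known Networks the Message-Size Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the communication needed for an exact measurement update in a consensus-based distributed Kalman filter (DKF) whose sensor parameters change arbitrarily over time. Each node must obtain the covariance of its fused measurement within the same $\gamma$ fusion steps that deliver the measurement. For $N$ nodes and state dimension $n$, the existing exact method sends at least $n^2N$ scalars per message. We show that, for every fixed $\gamma\ge2$ and consensus weights known at design time, the optimal worst-case message size is $n^2N^{2/3+o(1)}$. The upper bound is attained by an explicit linear scheme that works on every connected undirected graph. The lower bound holds, on suitable graphs, for all positive weights and all continuous nonlinear encodings. An analogous bound in bits holds for randomized digital schemes. For sums weighted by the $p$-th powers of the consensus weights, which give the higher cumulants of the fused noise, the exponent is $(2p-2)/(2p-1)$. If $\gamma\ge3$ and each node knows only its own weights, exact computation with continuous encodings requires messages of size linear in $N$.

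**Index Terms**—Distributed estimation, consensus filters, information fusion, communication complexity, network coding

## I. Introduction

A sensor network without a fusion center has to spread its measurements by exchanges between neighbours. Two resources limit this process: the number of exchanges between sampling instants, and the length of each message. Consensus-based DKFs are attractive largely because their message length does not depend on the size of the network. The main examples are consensus on measurements (CM) [2], consensus on information (CI) [3], and their hybrid [4].

Yang, Qian, Duan and Sun [1] pointed out that these filters assign the wrong covariance to the fused measurement. The right one is a quadratic weighted sum (QWS) of the local information matrices, in which every consensus weight is squared. Using it gives their Modified CM and Modified CI. They compute the QWS in two ways. Their stochastic method has short messages and becomes accurate by averaging over many instants. Their direct method gives each node a signature vector of length $N$, and is exact once the signatures have been set up.

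For time-invariant sensors the QWS is computed only once. Mobile or intermittent sensors require a new QWS at every instant. As observed in [1, Remark 3], averaging over time is then ineffective, while the direct method still applies. However, it then sends $n^2N$ scalars in every message for as long as the filter runs. This raises the question studied here: *how long must the messages be for the exact covariance to arrive together with the measurement?*

Related theory does not settle this question. Filters with globally optimized gains [5], [6] rely on network-wide model or covariance information. Linear iterations and graph filters can evaluate prescribed linear maps of the node data [7], [8]. In particular, Kar, Püschel and Moura [9] report that almost every linear map can be evaluated in $N$ scalar iterations on a graph with a Hamiltonian cycle. In those works the number of rounds grows with the task, whereas a filter has a fixed deadline. Appuswamy and Franceschetti [10] study linear codes and cut conditions for computing linear functions at one receiver. Here all $N$ nodes want different functions. To our knowledge, neither a sublinear method for general graphs nor a nontrivial lower bound was known for the exact QWS.

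This paper makes three contributions.

1) For weights known at design time, we construct a linear scheme that computes the exact QWS in $\gamma$ steps with $O(n^2\gamma^{1/3}N^{2/3})$ scalars per message, on every connected undirected graph (Theorem 1).

2) For fixed $\gamma\ge2$, we prove that the exponent $2/3$ is optimal in the worst case. It cannot be lowered by choosing other positive weights, by continuous nonlinear encoding, or by randomized digital encoding (Theorem 2). Both theorems are proved for $p$-th powers of the weights, with exponent $(2p-2)/(2p-1)$. For $\gamma\ge3$ and continuous encodings, we also show that knowing only the local weights forces linear message size (Theorem 3).

3) We implement the Modified CM and Modified CI for time-varying sensors at this cost. Already for a scalar state, the lower bound applies to every continuous scheme that reproduces their estimates, even one that never forms a covariance (Theorems 4 and 5).

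Several tools are borrowed. The signature channels below are shortened versions of those in [1]. Setting aside the vertices that become congested during greedy routing is a device from dynamic shortest-path algorithms [11]. Dimension bounds for real-valued messages go back to Abelson [12], and Theorem 3 uses the cut-and-paste argument of communication complexity [13]. The hard network uses Behrend's sphere construction [14] in the manner of Ruzsa and Szemerédi [15]. Graphs of that kind have appeared in shared-channel design [16] and in lower bounds for distributed sketching [17].

Section II sets up the model. Section III gives the scheme, and Section IV the lower bounds. Section V applies them to filtering, Section VI gives examples, and Section VII concludes. The lemmas are proved in the Appendix.

*Notation:* We write $\underline{k}=\{1,\dots,k\}$ and $d=n(n+1)/2$. Matrix inequalities are in the semidefinite order, $X^\dagger$ is the Moore–Penrose inverse, and $\mathbf 1$ is the all-ones vector. The $k$-fold Kronecker power of a vector $a$ is $a^{\otimes k}$. The $(i,j)$ entry of $\mathcal L^\gamma$ is $l_{ij}^{(\gamma)}$. Entropy in bits is denoted by $H$.

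## II. Problem Formulation

### A. Graph Theory

The network is a connected undirected graph on $\mathcal N=\underline N$. A *weight matrix* $\mathcal L=[l_{ij}]$ is a symmetric stochastic matrix with positive diagonal, whose off-diagonal entries are positive exactly on the edges. The set $\mathcal J_i^{(r)}=\{j:l_{ij}^{(r)}>0\}$ consists of the nodes within distance $r$ of $i$. We put

$$N_r=\max_i|\mathcal J_i^{(r)}|\le N.$$

### B. System Model

Consider

$$x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_{i,k}x_k+v_{i,k},$$

with $x_k\in\mathbb R^n$.

**Assumption 1.** The vectors $x_0\sim\mathbf N(\hat x_0,P_0)$, $w_k\sim\mathbf N(0,Q)$ and $v_{i,k}\sim\mathbf N(0,R_{i,k})$ are mutually independent, and $P_0,Q,R_{i,k}>0$.

**Assumption 2.** The pairs $(C_{i,k},R_{i,k})$ form an arbitrary deterministic sequence. Each pair is revealed only to node $i$, at time $k$.

Thus $X_{i,k}=C_{i,k}^TR_{i,k}^{-1}C_{i,k}$ can be any positive semidefinite matrix.

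### C. Review of the Modified CM/CI

After $\gamma$ consensus steps, node $i$ holds

$$\tilde y_{i,k}=\sum_jl_{ij}^{(\gamma)}C_{j,k}^TR_{j,k}^{-1}y_{j,k},\qquad \tilde C_{i,k}=\sum_jl_{ij}^{(\gamma)}X_{j,k}.$$

The fused noise $\tilde v_{i,k}=\tilde y_{i,k}-\tilde C_{i,k}x_k$ has covariance

$$\tilde R_{i,k}=\sum_j\big(l_{ij}^{(\gamma)}\big)^2X_{j,k}. \tag{1}$$

Put $J_{i,k}=\tilde C_{i,k}\tilde R_{i,k}^\dagger\tilde C_{i,k}$. With the exact value (1), the filters of [1] start from $(\hat x_0,P_0)$, use the Kalman prediction step, and correct by

$$\begin{aligned}P_{i,k|k}^{-1}&=\sum_j\omega_{ij}P_{j,k|k-1}^{-1}+J_{i,k},\\ \hat x_{i,k|k}&=P_{i,k|k}\Big(\sum_j\omega_{ij}P_{j,k|k-1}^{-1}\hat x_{j,k|k-1}+\tilde C_{i,k}\tilde R_{i,k}^\dagger\tilde y_{i,k}\Big).\end{aligned} \tag{2}$$

Here $\omega_{ij}=\delta_{ij}$ gives the Modified CM, and $\omega_{ij}=l_{ij}^{(\gamma)}$ gives the Modified CI.

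### D. Communication Model

**Definition 1.** A *scheme of width $\tau$* runs for $\gamma$ synchronous rounds. In each round, every node broadcasts to its neighbours a vector in $\mathbb R^\tau$. This vector is a continuous function of the node's data and of the messages it has received. After the last round, the node outputs an arbitrary function of its data and received messages. All functions may depend on the node, the round, the graph and $\mathcal L$.

In a *digital scheme of width $\tau$*, the messages are $\tau$-bit strings. The functions are arbitrary and may use a shared random seed that is independent of the data.

Continuity excludes packing many real numbers into the digits of one. We use it only through the following consequence of Brouwer's invariance of domain [18, Theorem 2B.3]:

> **(D)** If a nonempty open subset of $\mathbb R^a$ has a continuous injection into $\mathbb R^b$, then $b\ge a$.

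Memory of earlier instants does not change this model. Once the past data are fixed, they become part of the functions, and the current data are still arbitrary. We therefore drop the index $k$ until Section V.

### E. Problem Statement

For an integer $p\ge2$, define

$$\tilde X_i^{[p]}=\sum_j\big(l_{ij}^{(\gamma)}\big)^pX_j,\qquad \eta_p=\frac{2p-2}{2p-1}. \tag{3}$$

The QWS is the case $p=2$, for which $\eta_2=2/3$. Larger $p$ arises with non-Gaussian noise, because the $p$-th cumulant of a weighted sum of independent variables has the form (3).

We seek the least width with which every node $i$ can output $\tilde X_i^{[p]}$, for all data $X_1,\dots,X_N\ge0$. For $\gamma=1$, width $d$ suffices. We assume $\gamma\ge2$ from now on.

## III. Calculation of the Time-Varying Quadratic Weighted Sum

The scheme is linear and acts on each of the $d$ distinct matrix entries separately. In describing it we may therefore take the $X_j$ to be scalars.

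The idea is to deliver partial sums along dedicated routes until some vertices become congested. We call these vertices hubs. There are few of them, so the part of $\mathcal L^\gamma$ that passes through them has low rank and can be handled by ordinary consensus.

### A. Routes and Hubs

Unroll the network in time. The *vertices* are the pairs $(i,m)$ with $0\le m\le\gamma$, and $m$ is the *layer*. There is an arc of weight $l_{ij}$ from $(j,m-1)$ to $(i,m)$ whenever $l_{ij}>0$. The weight of a path is the product of its arc weights. The values held at $(i,m)$, for $m<\gamma$, are what node $i$ broadcasts in round $m+1$. Vertices in layers $1,\dots,\gamma-1$ are called *inner*.

Fix an integer $\theta\ge1$. Each inner vertex has a load, and becomes a *hub* when its load reaches $\theta$. For a vertex $z$, let $g_{zj}$ be the total weight of the paths from $(j,0)$ to $z$ that meet no hub before $z$. Put

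$$\mathcal S(z)=\{j:g_{zj}>0\}.$$

---

**Algorithm 1: Offline design**

1. *Initialization.* Set all loads to zero, and set $\mathcal K_i=\emptyset$ for all $i$.
2. *Stages $m=1,\dots,\gamma-1$, in this order.* Look for a node $i$, a vertex $z$ in layer $m$, and a path $\mathcal P$ from $z$ to $(i,\gamma)$, such that no vertex of $\mathcal P$ is a hub and $|\mathcal S(z)\setminus\mathcal K_i|>\theta$. While such a triple exists:
   - open a *route* of $i$ with path $\mathcal P$ and block $\mathcal D=\mathcal S(z)\setminus\mathcal K_i$;
   - add $\mathcal D$ to $\mathcal K_i$;
   - increase the load of every inner vertex of $\mathcal P$ by one.
3. *Stage $\gamma$.* For each $i$, open a last route whose path is the single vertex $z=(i,\gamma)$ and whose block is $\mathcal S(z)\setminus\mathcal K_i$. Add this block to $\mathcal K_i$.

---

Every route of Step 2 enlarges some $\mathcal K_i$, so there are at most $N^2$ of them. Each can be found by graph search. From stage $m$ onward, no load changes in the layers below $m$. Hence $\mathcal S(z)$ already has its final value whenever the algorithm uses it. Below, hubs, $g_{zj}$ and $\mathcal S(z)$ refer to the final state.

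### B. The Hub Method

Give node $j$ the signature $\phi_j=(1,j,\dots,j^{\theta-1})^T$. Any $\theta$ or fewer signatures are linearly independent. Set $\sigma_{(j,0)}=\phi_jX_j$. At each later vertex $z$, let $\sigma_z$ be the arc-weighted sum of the vectors $\sigma_{z'}$ over the predecessors $z'$ that are not hubs. Then

$$\sigma_z=\sum_{j\in\mathcal S(z)}g_{zj}\phi_jX_j. \tag{4}$$

The first lemma shows that the routes can realize arbitrary coefficients on all pairs joined by a hub-free path.

**Lemma 1.** Let $\rho_{ij}$ be any numbers with $\rho_{ij}=0$ for $j\notin\mathcal S((i,\gamma))$. One can assign to each route a scalar linear function of the vectors $\sigma_{z'}$ at the predecessors $z'$ of its first vertex, so that the values of the routes of each node $i$ add up to $\sum_j\rho_{ij}X_j$.

*Proof:* See Appendix A. ∎

The second lemma describes the paths that do meet a hub. Put

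$$\Lambda=(\gamma-1)N_\gamma N_{4\gamma}\le(\gamma-1)N^2.$$

**Lemma 2.** There are an integer $0\le\chi\le\Lambda/\theta^2$ and vectors $a_i,b_j\in\mathbb R^\chi$ such that

$$l_{ij}^{(\gamma)}=g_{(i,\gamma)j}+a_i^Tb_j\qquad\text{whenever }l_{ij}^{(\gamma)}>0. \tag{5}$$

*Proof:* See Appendix A. ∎

Now define

$$\rho_{ij}=l_{ij}^{(\gamma)}\Big[\big(l_{ij}^{(\gamma)}\big)^{p-1}-(a_i^Tb_j)^{p-1}\Big]. \tag{6}$$

If $g_{(i,\gamma)j}=0$, then either $l_{ij}^{(\gamma)}=0$ or the bracket vanishes by (5). Lemma 1 therefore applies to these coefficients.

---

**Algorithm 2: Online calculation**

Steps 1–3 run in parallel during the $\gamma$ rounds.

1. *Signature channels.* Propagate the vectors $\sigma_z$ of (4).
2. *Route channels.* The first vertex of each route evaluates the function that Lemma 1 provides for (6). The result is forwarded unchanged along the route's path.
3. *Hub channels.* Run ordinary consensus on the vectors $b_j^{\otimes(p-1)}X_j$.
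4. *Output.* Node $i$ takes the inner product of its result from Step 3 with $a_i^{\otimes(p-1)}$, and adds the values of its routes.

---

### C. Properties of the Hub Method

**Theorem 1.** Let $p,\gamma\ge2$ and $\theta=\lceil\Lambda^{(p-1)/(2p-1)}\rceil$. For every graph and weight matrix, Algorithm 2 computes all $\tilde X_i^{[p]}$ exactly with width at most $3d\theta$. In particular, the QWS can be computed with

$$\tau\le3d\Big\lceil\big((\gamma-1)N_\gamma N_{4\gamma}\big)^{1/3}\Big\rceil\le3d\Big\lceil(\gamma-1)^{1/3}N^{2/3}\Big\rceil. \tag{7}$$

*Proof:* The inner product in Step 4 equals $\sum_jl_{ij}^{(\gamma)}(a_i^Tb_j)^{p-1}X_j$. The routes contribute $\sum_j\rho_{ij}X_j$. By (6), the sum of the two is $\tilde X_i^{[p]}$.

For each matrix entry, Step 1 uses $\theta$ scalars per message. Step 2 uses at most $\theta$, because no route is opened through a vertex whose load has reached $\theta$. Step 3 uses

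$$\chi^{p-1}\le\Lambda^{p-1}/\theta^{2p-2}\le\theta$$

scalars. ∎

Vandermonde signatures are badly conditioned in floating-point arithmetic. For rational weights and fixed-point data, the scheme can instead be run without any rounding.

**Corollary 1.** Suppose that $M\mathcal L$ is an integer matrix for a positive integer $M$, and that the data entries are integers of absolute value at most $K\ge1$. Then a deterministic digital scheme computes all $\tilde X_i^{[p]}$ exactly with $3d\theta\lceil\log_2(2B)\rceil$ bits per message, where $\theta$ is as in Theorem 1 and $B=\max\{N,2KM^{\gamma p}\}$.

*Proof:* Choose a prime in $(B,2B]$. The construction in Appendix A divides only by $M$, by differences of node labels, and by the integers $M^\gamma g_{zj}\in[1,M^\gamma]$. All of these are invertible modulo the prime, so Algorithm 2 can be run in that field. Each entry of $M^{\gamma p}\tilde X_i^{[p]}$ is an integer of absolute value at most $KM^{\gamma p}$, and is therefore determined by its residue. ∎

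**Remark 1.** The design uses $\mathcal L$ once and uses no sensor parameters. Online, each node applies stored linear maps to its neighbours' messages. The first bound in (7) involves only neighbourhood sizes. Flooding the matrices $X_j$ has width at most $dN_{\gamma-1}$, and can still be cheaper on small or sparse networks.

## IV. Lower Bounds on the Message Size

### A. Relay Networks

A *relay network* is specified by *sources*, *sinks* and a set of *relays*. Each source $j$ has a set $\mathcal R(j)$ of relays, and each sink $i$ has a nonempty set $\mathcal R(i)$. Every relay belongs to some $\mathcal R(j)$. The graph is built as follows.

- Each relay $r$ is a path of $\gamma-1$ nodes $r_1,\dots,r_{\gamma-1}$.
- Source $j$ is joined to $r_1$ for each $r\in\mathcal R(j)$.
- Sink $i$ is joined to $r_{\gamma-1}$ for each $r\in\mathcal R(i)$.
- The sources are linked by a path, which makes the graph connected.

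Sources with $\mathcal R(j)=\emptyset$ can be added to reach any larger number of nodes.

**Lemma 3.** Consider a relay network with any weight matrix, and let all nodes other than sources have zero data.

1) There are positive numbers $\alpha_{ir},\beta_{rj}$ such that, for every sink $i$ and source $j$,
$$l_{ij}^{(\gamma)}=\sum_{r\in\mathcal R(i)\cap\mathcal R(j)}\alpha_{ir}\beta_{rj}.$$

2) In any scheme, the last message $F_r$ of $r_{\gamma-1}$ depends only on the data of the sources $j$ with $r\in\mathcal R(j)$. The output of sink $i$ is a function of $(F_r)_{r\in\mathcal R(i)}$. The same holds for a digital scheme once its seed is fixed.

*Proof:* See Appendix B. ∎

To see why squared weights are costly, take $m$ relays, and give every pair of relays its own source and its own sink. The cross terms of the squares force about $m^2$ independent numbers through $m$ messages. This uses about $m^2$ nodes, so it gives a bound of order $\sqrt N$ only. We obtain the exponent $2/3$ by letting up to $\sqrt m$ pairs share a source or a sink without interfering with one another.

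For a *tuple* $e=(\mathbf u,\mathbf v)\in\underline q^p\times\underline q^p$, define

$$\begin{aligned}\mathcal R(e)&=\{(s,u_s,v_s):s\in\underline p\},\\ \mu(e)&=(u_2-u_1,\dots,u_p-u_1,\mathbf v),\\ \nu(e)&=(\mathbf u,v_2-v_1,\dots,v_p-v_1).\end{aligned}$$

We call $s$ the *class* of the relay $(s,u_s,v_s)$. A set $\Gamma$ of tuples defines a relay network. Its sinks are labelled by $\mu(\Gamma)$ and its sources by $\nu(\Gamma)$, with

$$\mathcal R(i)=\bigcup_{e\in\Gamma:\ \mu(e)=i}\mathcal R(e),\qquad \mathcal R(j)=\bigcup_{e\in\Gamma:\ \nu(e)=j}\mathcal R(e).$$

There are at most $pq^2$ relays, and at most $2^pq^{2p-1}$ sources and sinks in total. Write $e\sim e'$ if $\mathcal R(e)\cap\mathcal R(e')\ne\emptyset$.

**Lemma 4.** For each $p\ge2$ there is a constant $c_p'$ with the following property. For all large $q$, there is a set $\Gamma$ with $|\Gamma|\ge q^{2p}\exp(-c_p'\sqrt{\ln q})$ such that

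$$\mathcal R(\mu(e))\cap\mathcal R(\nu(e'))=\mathcal R(e)\cap\mathcal R(e')\quad\text{for all }e,e'\in\Gamma\text{ with }e\sim e'. \tag{8}$$

*Proof:* See Appendix C. ∎

### B. Optimality of the Exponent

**Theorem 2.** For each $p\ge2$ there is a constant $c_p$ with the following property. For all large $N$ and all $2\le\gamma\le N^{1/3}$, there is a connected graph on $N$ nodes such that, for every weight matrix on it:

1) every scheme that computes all $\tilde X_i^{[p]}$ exactly has
$$\tau\ge d\,N^{\eta_p}\exp(-c_p\sqrt{\ln N});$$

2) if a digital scheme gives each node its exact $\tilde X_i^{[p]}$ with probability at least $0.9$, for each choice of data $X_j\in\{0,I_n\}$, then
$$\tau\ge N^{\eta_p}\exp(-c_p\sqrt{\ln N}).$$

*Proof:* Take $q=\lfloor N^{1/(2p-1)}/p\rfloor$ and the network of Lemma 4. It has at most $2^pq^{2p-1}\le N/2$ sources and sinks, and at most $pq^2(\gamma-1)\le N/2$ other nodes. Pad it to $N$ nodes.

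*Step 1: A family of executions.* Let $\xi=(\xi_e)_{e\in\Gamma}$ be positive semidefinite matrices. For each $e\in\Gamma$, define *execution $e$* of the scheme as follows. Source $\nu(e')$ receives the data $\xi_{e'}$, for every $e'\in\Gamma$ with $e'\sim e$. All other data are zero. In the digital case, all executions use the same seed.

This assignment is well defined. Suppose that $e',e''\sim e$ and $\nu(e')=\nu(e'')$. By (8), the nonempty sets $\mathcal R(e)\cap\mathcal R(e')$ and $\mathcal R(e)\cap\mathcal R(e'')$ are equal, so $e'$ and $e''$ share a relay. They also differ by a multiple of $(\mathbf 0,\mathbf 1)$. Hence $e'=e''$.

*Step 2: The executions share their messages.* Consider execution $e$ and a relay $r$ of the sink $\mu(e)$.

- Suppose that $r\in\mathcal R(e)$. The sources attached to $r$ are the $\nu(e')$ with $r\in\mathcal R(e')$, and each of them holds $\xi_{e'}$. By Lemma 3, the last message of $r$ is a function $F_r^*(\xi)$ that is the same for all $e$ with $r\in\mathcal R(e)$.
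- Suppose that $r\notin\mathcal R(e)$. By (8), no source $\nu(e')$ with $e'\sim e$ is attached to $r$. The relay sees only zero data, so its message does not depend on $\xi$.

Consequently the single list $F^*(\xi)=(F_r^*(\xi))_r$, which has at most $pq^2$ messages, determines the output of $\mu(e)$ in execution $e$ for every $e\in\Gamma$. By Lemma 3 and (8), the correct value of this output is $\sum_{e'}W_{ee'}\xi_{e'}$, where

$$W_{ee'}=\Big(\sum_{r\in\mathcal R(e)\cap\mathcal R(e')}\alpha_{\mu(e)r}\,\beta_{r\nu(e')}\Big)^p. \tag{9}$$

*Step 3: The rank of $W$.* Expanding (9) writes $W$ as a sum of matrices of rank at most one, indexed by sequences of $p$ relays. Each term is supported on the pairs $(e,e')$ for which both $\mathcal R(e)$ and $\mathcal R(e')$ contain the whole sequence. In particular, the term vanishes if the sequence contains two different relays of one class.

A sequence that uses all $p$ classes forces $e=e'$. These terms add up to a diagonal matrix with positive diagonal. The other nonzero terms use at most $p-1$ classes, and there are at most $p^pq^{2p-2}$ of them. For large $q$, therefore,

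$$\kappa:=\operatorname{rank}W\ge|\Gamma|-p^pq^{2p-2}\ge0.97|\Gamma|.$$

*Step 4: Continuous messages.* Choose $\kappa$ independent columns of $W$. Let the corresponding $\xi_e$ range over the positive definite matrices, and set the others to zero. By Step 2, $F^*$ is a continuous injection of an open subset of $\mathbb R^{d\kappa}$. By (D),

$$pq^2\tau\ge0.97\,d\,|\Gamma|.$$

*Step 5: Digital messages.* Let the $\xi_e$ be independent and uniform on $\{0,I_n\}$, and identify $\xi$ with a binary vector. Let $E$ be the set of tuples $e$ for which $\mu(e)$ errs in execution $e$. Each $e$ lies in $E$ with probability at most $0.1$. Hence $\mathbb E|E|\le0.1|\Gamma|$ and $H(E)\le0.47|\Gamma|$.

The seed, $F^*$ and $E$ together determine the coordinates of $W\xi$ outside $E$. They confine $\xi$ to an affine subspace of dimension at most $|\Gamma|-\kappa+|E|$. An affine subspace of dimension $t$ contains at most $2^t$ binary vectors, since some $t$ coordinates determine its points. Therefore

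$$|\Gamma|=H(\xi\mid\text{seed})\le pq^2\tau+0.47|\Gamma|+0.03|\Gamma|+0.1|\Gamma|,$$

which gives $pq^2\tau\ge0.4|\Gamma|$.

Finally, $|\Gamma|/q^2\ge q^{2p-2}\exp(-c_p'\sqrt{\ln q})$, and $q^{2p-2}$ is of order $N^{\eta_p}$. Both claims follow. ∎

**Corollary 2.** Fix $p,\gamma\ge2$. The least width of an exact scheme, maximized over graphs and weight matrices on $N$ nodes, is $d\,N^{\eta_p+o(1)}$. The exponents for $p=2,3,4$ are $2/3$, $4/5$ and $6/7$.

**Remark 2.** For $\gamma\ge3$, Theorem 2 also holds when a node may send a different message of width $\tau$ to each neighbour. In Lemma 3, take $F_r$ to be the message from $r_1$ to $r_2$ in round 2. The rest of the proof is unchanged.

**Remark 3.** The lower bounds concern exact values. The stochastic method of [1], run with $s$ fresh samples at each instant, has width $sn$. Its mean-square relative error in any fixed direction of nonzero variance is $2/s$. A fixed statistical tolerance can thus be met at a cost independent of $N$.

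### C. Two Related Tasks That Need Nearly Linear Width

One may ask whether the offline design can be omitted. One may also ask whether the same bandwidth would suffice for the unweighted sum $\sum_{j\in\mathcal J_i^{(\gamma)}}X_j$. This sum is the information matrix of the ideal fusion of all measurements within $\gamma$ hops. In the worst case both answers are negative, the first for $\gamma\ge3$.

Call a scheme *weight-oblivious* if its functions may depend on the graph but not on $\mathcal L$. Each node instead receives its own row of $\mathcal L$ as part of its data. This describes the first instant after deployment, or weights that change at every instant.

**Theorem 3.**

1) Let $\gamma\ge3$ and $N\ge\gamma+1$. On some connected graph with $N$ nodes, every weight-oblivious scheme that computes the QWS exactly for all weight matrices has $\tau\ge N/(4\gamma(\gamma+1))$.

2) Let $N$ be large and $2\le\gamma\le N^{1/3}$. On some connected graph with $N$ nodes, every scheme that computes the unweighted sums exactly has $\tau\ge dN/(9\log_2N)$.

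*Proof:* 1) Let $m=\lfloor N/(\gamma+1)\rfloor$. Take $m$ relays, $m$ sources and $m$ sinks, attach each of these sources and sinks to every relay, and pad to $N$ nodes. Give the $m$ sources the data $I_n$, and all other nodes zero.

Let the source–relay weights form a matrix $\Phi$, and the relay–sink weights a matrix $\Psi$. Both range over the set $\mathcal O$ of symmetric positive definite $m\times m$ matrices with entries in $(0,1/N)$. Give all other edges the weight $1/N$, and complete the diagonal of $\mathcal L$. The outputs of the sinks add up to

$$N^{-2(\gamma-2)}\operatorname{Tr}(\Psi^2\Phi^2)\,I_n. \tag{10}$$

The data of the sources and of the nodes $r_1$ depend only on $\Phi$. The data of all other nodes depend only on $\Psi$. These two groups interact only through the broadcasts of the nodes $r_1$ and $r_2$. Those broadcasts form a transcript $T(\Phi,\Psi)\in\mathbb R^{2m\gamma\tau}$, which is continuous in $(\Phi,\Psi)$.

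Suppose that $T(S,S)=T(S',S')$. By induction on the rounds, $T(S,S')$ and $T(S',S)$ equal the same transcript. The sinks' outputs are determined by $\Psi$ and the transcript, so (10) gives

$$\operatorname{Tr}(S^4)=\operatorname{Tr}(S^2S'^2)=\operatorname{Tr}(S'^4).$$

Hence $\|S^2-S'^2\|_F=0$, and $S=S'$. Thus $S\mapsto T(S,S)$ is injective on $\mathcal O$, and (D) gives $2m\gamma\tau\ge m(m+1)/2$. The claim follows from $m+1>N/(\gamma+1)$.

2) Take $m=\lfloor\log_2(N/4)\rfloor$ relays, with one source and one sink for every nonempty set of relays. Pad to $N$ nodes. A source is within distance $\gamma$ of a sink exactly when their sets intersect.

The disjointness matrix of all subsets is the $m$-th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, so it is invertible. The intersection matrix is the all-ones matrix minus this matrix, and has rank at least $2^m-1$. Its row and column for the empty set are zero, so its restriction to nonempty sets is invertible. By Lemma 3, the $m$ messages $F_r$ therefore determine the data of all $2^m-1$ attached sources. Then (D) gives $m\tau\ge d(2^m-1)\ge d(N/8-1)$. ∎

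## V. Distributed Kalman Filter with Instantly Exact Covariance

At each instant, run Algorithm 2 with $p=2$ alongside the usual consensus steps, and then apply (2). The consistency argument below is that of [1, Theorem 6]. It now applies at every instant, with messages of sublinear size.

**Theorem 4.** Let Assumptions 1–2 hold, and let $\theta$ be as in Theorem 1 with $p=2$. The Modified CM can be run with width $3d\theta+d+n$, and the Modified CI with width $3d\theta+2d+2n$. For all $i$ and $k$, the error $\tilde x_{i,k|k}=x_k-\hat x_{i,k|k}$ satisfies

$$\mathbb E[\tilde x_{i,k|k}\tilde x_{i,k|k}^T]\le P_{i,k|k},$$

with equality for the Modified CM.

*Proof:* Consensus on $(\tilde C_{i,k},\tilde y_{i,k})$ takes $d+n$ scalars. The Modified CI needs another $d+n$ for the priors. With Theorem 1, this gives the widths.

By (2),

$$P_{i,k|k}^{-1}\tilde x_{i,k|k}=\sum_j\omega_{ij}P_{j,k|k-1}^{-1}\tilde x_{j,k|k-1}-\tilde C_{i,k}\tilde R_{i,k}^\dagger\tilde v_{i,k}.$$

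The two terms on the right are independent. The second has zero mean and covariance $J_{i,k}$. If the claim holds for the prior errors, then convexity of the square bounds the second moment of the first term by $\sum_j\omega_{ij}P_{j,k|k-1}^{-1}$, with equality for the Modified CM. This proves the claim after the correction. Prediction preserves it, and it holds at $k=0$. ∎

**Theorem 5.** Let $n=1$, and consider the graph of Theorem 2 for $p=2$, with any weight matrix. Suppose that a scheme outputs the estimates $\hat x_{i,1|1}$ of the Modified CM or Modified CI for all local data $(C_{j,1},R_{j,1},y_{j,1})$. Then

$$\tau\ge N^{2/3}\exp(-c_2\sqrt{\ln N})-1.$$

*Proof:* At $k=1$ all nodes have the same prior $(\bar x,\bar P)$, so the two filters coincide. Given $X_j\ge0$, let node $j$ run the scheme with

$$C_{j,1}=\sqrt{X_j},\qquad R_{j,1}=1,\qquad y_{j,1}=\sqrt{X_j}\,(\bar x+1).$$

By (2), $\hat x_{i,1|1}-\bar x=J_{i,1}/(\bar P^{-1}+J_{i,1})$, which determines $J_{i,1}$. One additional consensus channel provides $\tilde C_{i,1}$. Node $i$ then recovers $\tilde R_{i,1}=\tilde C_{i,1}^2/J_{i,1}$ if $\tilde C_{i,1}>0$, and $\tilde R_{i,1}=0$ otherwise. This is an exact QWS scheme of width $\tau+1$, so Theorem 2 applies. ∎

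## VI. Illustrative Examples

The examples in this section are direct calculations; no simulations are reported.

First consider a star with $N\ge3$ nodes, center $1$ and edge weights $1/N$. Let $\gamma=p=2$. Lemmas 1 and 2 hold for any $\theta$, and we take $\theta=2$. In stage 1, only the vertex $(1,1)$ has $|\mathcal S(z)|>2$. It becomes the only hub after two routes, and $a_i=b_j=1/N$.

Distinct leaves have $l_{ij}^{(2)}=1/N^2$. Hence the correction (6) at a leaf $i$ involves only $X_1$ and $X_i$. The width is at most $5d$ for every $N$, compared with $n^2N$ for the direct method.

Next consider an arbitrary network with $\gamma=5$. Table I evaluates the worst-case guarantee (7).

**Table I.** Scalars per matrix entry in one message.

| $N$ | Direct method [1] | Hub method, at most |
|---|---|---|
| $10^3$ | 1,000 | 477 |
| $10^4$ | 10,000 | 2,211 |
| $10^5$ | 100,000 | 10,260 |

## VII. Conclusion

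Consensus delivers a fused measurement with messages whose size is independent of the network. Delivering its exact covariance by the same deadline costs more. For time-varying sensors, known weights and a fixed number $\gamma\ge2$ of fusion steps, the optimal worst-case message size is $n^2N^{2/3+o(1)}$. A linear scheme attains this size, and continuous nonlinear or randomized digital encodings cannot improve the exponent.

Three questions remain open. The upper and lower bounds differ by a factor $\exp(O(\sqrt{\ln N}))$. The optimal width is not determined when $\gamma$ grows polynomially with $N$. Finally, we do not know the cost of a deterministic covariance bound that is conservative by at most a prescribed factor.

## Appendix

### A. Proofs of Lemmas 1–2

**Proof of Lemma 1.** Fix $i$. Consider a route of $i$ with path $\mathcal P$, first vertex $z$ in layer $m$, and block $\mathcal D$. Let $\mathcal K$ be the value of $\mathcal K_i$ just before this route was opened. We claim that every predecessor $z'$ of $z$ that is not a hub satisfies

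$$|\mathcal S(z')\setminus\mathcal K|\le\theta. \tag{11}$$

For $m=1$, the set $\mathcal S(z')$ is a singleton. For $m\ge2$, the path formed by $z'$ followed by $\mathcal P$ had no hub just before the route was opened. Hubs are never removed, so it had no hub at the end of stage $m-1$ either. That stage ended, so $|\mathcal S(z')\setminus\mathcal K_i|\le\theta$ held at that time. Since then $\mathcal S(z')$ has not changed and $\mathcal K_i$ has only grown. This proves (11).

Let $j\in\mathcal D$. Since $j\in\mathcal S(z)$, some predecessor $z'$ that is not a hub has $j\in\mathcal S(z')$. By (11), the vectors $g_{z'j'}\phi_{j'}$ with $j'\in\mathcal S(z')\setminus\mathcal K$ are linearly independent. Lagrange interpolation gives a row vector $\psi$ with $\psi g_{z'j'}\phi_{j'}=\delta_{jj'}$ for all these $j'$. By (4),

$$\zeta_{ij}:=\psi\sigma_{z'}=X_j+\text{a linear combination of the }X_{j'}\text{ with }j'\in\mathcal K.$$

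The blocks of the routes of $i$ partition the final set $\mathcal K_i$. Order its elements by the time at which their routes were opened. Then the forms $\zeta_{ij}$ arise from the variables $X_j$, $j\in\mathcal K_i$, through a triangular matrix with unit diagonal. They therefore span all linear forms in those variables.

Stage $\gamma$ ensures that $\mathcal S((i,\gamma))\subseteq\mathcal K_i$. Hence

$$\sum_j\rho_{ij}X_j=\sum_{j\in\mathcal K_i}c_{ij}\zeta_{ij}$$

for some constants $c_{ij}$. Assign $\sum_{j\in\mathcal D}c_{ij}\zeta_{ij}$ to the route with block $\mathcal D$. ∎

**Proof of Lemma 2.** The distance between two vertices will mean the graph distance between their nodes. If there are no hubs, take $\chi=0$. Otherwise fix a hub $h$, and count the hubs within distance $3\gamma$ of it, including $h$ itself.

Each of them lies on $\theta$ routes from Step 2 of Algorithm 1. These routes belong to nodes within distance $4\gamma$ of $h$. A node $i$ has at most $N_\gamma/\theta$ routes from Step 2, because their blocks are disjoint subsets of $\mathcal J_i^{(\gamma)}$ with more than $\theta$ elements. Each route has at most $\gamma-1$ inner vertices. The number of hubs in question is therefore at most

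$$\frac1\theta\cdot N_{4\gamma}\cdot\frac{N_\gamma}\theta\cdot(\gamma-1)=\frac\Lambda{\theta^2}.$$

Greedy colouring now gives the hubs $\chi\le\Lambda/\theta^2$ colours, such that distinct hubs within distance $3\gamma$ have different colours.

Let $t_{ih}$ be the total weight of all paths from $h$ to $(i,\gamma)$. Sorting the paths from $(j,0)$ to $(i,\gamma)$ by their first hub gives

$$l_{ij}^{(\gamma)}=g_{(i,\gamma)j}+\sum_ht_{ih}g_{hj}.$$

For each colour $c$, let $[a_i]_c$ be the sum of $t_{ih}$, and $[b_j]_c$ the sum of $g_{hj}$, over the hubs $h$ of colour $c$.

Suppose that $l_{ij}^{(\gamma)}>0$ and $t_{ih}g_{h'j}\ne0$. Then each of the distances from $h$ to $i$, from $i$ to $j$, and from $j$ to $h'$ is at most $\gamma$. So $h$ and $h'$ have the same colour only if $h=h'$. Hence $a_i^Tb_j=\sum_ht_{ih}g_{hj}$, which proves (5). ∎

### B. Proof of Lemma 3

Assign level $0$ to the sources, level $m$ to the nodes $r_m$, and level $\gamma$ to the sinks. Each edge changes the level by at most one. A walk of length $\gamma$ from a source to a sink must therefore gain one level at every step. It follows exactly one relay attached to both ends. This proves 1), with $\beta_{rj}$ the weight of the first edge and $\alpha_{ir}$ the product of the remaining weights.

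By induction on $m$, a message sent in round $m$ depends only on data within distance $m-1$ of the sender. The neighbours of sink $i$ are the nodes $r_{\gamma-1}$ with $r\in\mathcal R(i)$. They are at distance at least $\gamma-1$ from every source, so their messages before round $\gamma$ are constant. The only sources within distance $\gamma-1$ of $r_{\gamma-1}$ are those attached to $r$. This proves 2). ∎

### C. Proof of Lemma 4

We use the following standard variant of Behrend's construction [14], and include its proof.

**Lemma 5.** For all large $q$ there is a set $\mathcal B\subseteq\underline q$ with $|\mathcal B|\ge q\exp(-5\sqrt{\ln q})$, in which $b_1+b_2+b_3=3b_0$ implies $b_0=b_1=b_2=b_3$.

*Proof:* Put $\ell=\lceil\sqrt{\ln q}\rceil$ and $D=\lfloor q^{1/\ell}/3\rfloor$. The squared norm takes at most $\ell D^2$ values on $\{0,\dots,D-1\}^\ell$. Hence at least $D^{\ell-2}/\ell$ of these vectors have the same norm. Read them as digit strings in base $3D$ and add one. This gives a set $\mathcal B\subseteq\underline q$. For large $q$,

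$$|\mathcal B|\ge q^{1-2/\ell}6^{-\ell}/\ell\ge q\exp(-5\sqrt{\ln q}).$$

Adding three such digit strings causes no carry. A solution in $\mathcal B$ therefore gives vectors of equal norm with $\mathbf b_1+\mathbf b_2+\mathbf b_3=3\mathbf b_0$. Then

$$\sum_{t=1}^3\|\mathbf b_t-\mathbf b_0\|^2=6\|\mathbf b_0\|^2-2\mathbf b_0^T(3\mathbf b_0)=0.$$

∎

**Proof of Lemma 4.** For classes $s<t$, define

$$\pi_{st}(e)=-3u_s+v_s+u_t+v_t.$$

Choose independent shifts $\Delta_{st}$, uniform on the $7q$ integers in $(-4q,3q]$. Put

$$\Gamma=\{e:\pi_{st}(e)-\Delta_{st}\in\mathcal B\text{ for all }s<t\}.$$

Since $|\pi_{st}(e)|\le3q-3$, every tuple belongs to $\Gamma$ with probability $(|\mathcal B|/(7q))^{p(p-1)/2}$. Some choice of shifts therefore gives the required size. Fix such a choice.

The inclusion $\supseteq$ in (8) is immediate. For the converse, write $e=(\mathbf u,\mathbf v)$ and $e'=(\mathbf u',\mathbf v')$. Let $r\in\mathcal R(e)\cap\mathcal R(e')$, and let $r'$ belong to the left side of (8). Then $r'\in\mathcal R(f)\cap\mathcal R(f')$ for some $f,f'\in\Gamma$ with $\mu(f)=\mu(e)$ and $\nu(f')=\nu(e')$. Thus

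$$f=e+\lambda(\mathbf 1,\mathbf 0),\qquad f'=e'+\lambda'(\mathbf 0,\mathbf 1)$$

for some integers $\lambda,\lambda'$. It suffices to show that $\lambda=\lambda'=0$.

This claim is symmetric in $(e,e',r)$ and $(f,f',r')$. We may therefore assume that the classes $s$ of $r$ and $t$ of $r'$ satisfy $s\le t$. The two shared relays give

$$(u_s',v_s')=(u_s,v_s),\qquad(u_t',v_t')=(u_t+\lambda,\ v_t-\lambda'). \tag{12}$$

If $s=t$, then (12) gives $\lambda=\lambda'=0$. If $s<t$, write $\pi=\pi_{st}$. Then (12) gives

$$\pi(f)-\pi(e)=-2\lambda,\qquad\pi(e')-\pi(e)=\lambda-\lambda',\qquad\pi(f')-\pi(e)=\lambda+\lambda'.$$

Hence $\pi(f)+\pi(e')+\pi(f')=3\pi(e)$. All four values lie in $\mathcal B+\Delta_{st}$, so they are equal by Lemma 5. Again $\lambda=\lambda'=0$. ∎
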